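\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ham}{\boldsymbol h}
\newcommand{\dist}{\mathbf d}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\epi}{epi}

\title{\bfseries A Short Proof of Invariance and Decrease for Differential Inclusions Governed by Maximally Monotone Operators}
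\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariance and decrease theorem of Saoud, Th\'era and Dao states that a lower semicontinuous function satisfying a proximal Hamiltonian inequality does not increase along the solutions of $\dot x\in f(x)-A(x)$, where $A$ is maximally monotone on $\R^n$. We prove it by minimizing a single penalized function of time and state. The proof uses only compactness and the definitions of monotonicity and of a proximal subgradient. It does not need the uniform boundedness assumption of the original statement. The same argument treats Lyapunov pairs and leads to convergence and semistability results, whose hypotheses are examined through examples.
\end{abstract}

\section{Introduction}

Lyapunov's method gives information about trajectories from an inequality that involves only the data of a system. We consider it for
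\begin{equation}\label{DI}
\begin{cases}
\dot x(t)\in f(x(t))-A(x(t)) & \text{for a.e. } t\ge0,\\
x(0)=x_0\in C:=\cl(\dom A),
\end{cases}
\tag{$\mathcal{DI}$}
\end{equation}
where $A:\R^n\rightrightarrows\R^n$ is maximally monotone and $f:C\to\R^n$ is locally Lipschitz. Saoud, Th\'era and Dao \cite[Theorem~3.1]{STD} give a criterion for a lower semicontinuous function $V$ on $C$ to decrease along \eqref{DI}: the lower Hamiltonian should be nonpositive at every proximal subgradient of $V$. The difficulty is that $V$ need not have subgradients at the points of the trajectory, while at nearby points the subgradients of $V$ and the values of $A$ may both be unbounded.

Lyapunov criteria for monotone evolutions go back to Pazy \cite{Pazy}. Kocan and Soravia \cite{KS} characterized Lyapunov pairs through viscosity solutions, and C\^arj\u a and Motreanu \cite{CM} through a contingent derivative. Both characterizations involve the semigroup generated by $A$. Criteria in terms of $A$, $f$ and proximal subgradients, in the manner of \cite{CLSW}, are due to Adly, Hantoute and Th\'era \cite{AHT12,AHT16} and to Adly, Hantoute and Nguyen \cite{AHN18,AHNc}.

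The usual way to prove such a criterion is to show that the epigraph of $V$ is invariant. Bothe's recent treatment of accretive evolutions \cite[Section~11]{Bothe} also goes through the epigraph. The shortest earlier arguments that we know are \cite[Proposition~4.4]{AHNc} for closed sets and \cite[Proposition~2]{AHT16} for functions. Both differentiate a squared distance along the trajectory by means of Clarke's calculus, and then apply monotonicity. For functions there is a further obstacle, because a normal to $\epi V$ may be horizontal and then yields no subgradient. Such normals are approximated by nonhorizontal ones, using a separate theorem (see \cite{RC}). To pass to the limit, \cite{AHT16} uses the local boundedness of $A$ in the interior of its domain. The argument of \cite{STD} approximates horizontal normals as well. In addition, it decomposes $A$ into a normal cone and a part assumed to be uniformly bounded, and it uses Lipschitz outer approximations, Steiner selections and an estimate for the normal component of the velocity.

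\textbf{Contribution and novelty.}
Our contribution is the proof; the criterion belongs to the works above. Given a solution $x(\cdot)$ on $[0,T]$ and a local Lipschitz constant $L$ of $f$, we minimize
\[
(t,z)\longmapsto V(z)+ke^{2L(T-t)}\|x(t)-z\|^2-t/k .
\]
Minimality in $z$ produces a proximal subgradient of $V$. The Hamiltonian inequality at this subgradient forces the minimum to occur at $t=T$, and letting $k\to\infty$ gives $V(x(T))\le V(x_0)$. There is no invariance theorem to establish first, no nonsmooth chain rule, no horizontal case, and no bound on $A$ or on $\dot x$.

The devices we use are classical. The penalization is the doubling of variables from the theory of viscosity solutions \cite{CEL}, in which exponentially weighted quadratic penalties are also familiar \cite{Barles}. The viscosity viewpoint on \eqref{DI} is that of \cite{KS}. Monotonicity enters through the same inequality as in \cite{AHT16,AHNc}.

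Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ingredients} records two elementary lemmas, and Section~\ref{sec:proofs} gives the proofs. Examples follow in Section~\ref{sec:examples} and closing comments in Section~\ref{sec:conclusion}.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\B(x,r)$ and $\overline\B(x,r)$ for open and closed Euclidean balls, $\dist(\cdot\,;S)$ for the distance to a set $S$, and $N_C$ for the normal cone of convex analysis. Let $\F(\R^n)$ be the class of proper lower semicontinuous (l.s.c.) functions $\R^n\to\R\cup\{+\infty\}$, and let $\F^+(\R^n)$ consist of its nonnegative members. As in \cite[Section~4.3]{STD}, a Lyapunov candidate $V$ is a function on $C$. We extend it by $+\infty$, so that $\dom V\subseteq C$. Example~\ref{ex:domain} shows that this convention is indispensable.

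For $z\in\dom V$, the \emph{proximal subdifferential} $\partial_PV(z)$ is the set of all $\zeta\in\R^n$ such that, for some $\sigma\ge0$,
\[
V(y)\ge V(z)+\langle\zeta,y-z\rangle-\sigma\|y-z\|^2\quad\text{for all $y$ near $z$.}
\]
Monotonicity of $A$ means that $\langle a-b,z-y\rangle\ge0$ whenever $a\in A(z)$ and $b\in A(y)$. The \emph{lower Hamiltonian} of \eqref{DI} is
\[
\ham(z,\zeta):=\inf_{a\in A(z)}\langle\zeta,f(z)-a\rangle\qquad(z\in C,\ \zeta\in\R^n),
\]
with $\inf\varnothing=+\infty$. The infimum need not be attained and may equal $-\infty$.

A \emph{solution} is a locally absolutely continuous function $x:[0,+\infty)\to C$ satisfying \eqref{DI}. We refer to \cite{Brezis} for existence theory, which our proofs do not use. A set is \emph{invariant} if no solution starting in it ever leaves it.

Let $\E:=\{z\in C: f(z)\in A(z)\}$ be the set of equilibria. A point $z$ is \emph{Lyapunov stable} if $z\in\E$ and, for each $\varepsilon>0$, all solutions starting close enough to $z$ remain in $\B(z,\varepsilon)$. Following \cite{STD}, a set $S\subseteq C$ is \emph{pointwise asymptotically stable} ($\mathbf{PAS}$) if its points are Lyapunov stable and, for some $\delta>0$, every solution with $\dist(x_0;S)<\delta$ converges to a point of $S$. The system is \emph{semistable} if $\E$ is $\mathbf{PAS}$.

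\section{Main Results}\label{sec:main}

Throughout, $A$ and $f$ are as in \eqref{DI}, and $V\in\F(\R^n)$ satisfies $\dom V\subseteq C$.

\begin{theorem}[Invariance and decrease]\label{thm:main}
Assume that
\begin{equation}\label{H1}
\ham(z,\zeta)\le0\quad\text{for all } z\in\dom V \text{ and } \zeta\in\partial_PV(z).
\tag{$\mathcal H1$}
\end{equation}
Then:
\begin{enumerate}[(i)]
\item $t\mapsto V(x(t))$ is nonincreasing for every solution $x(\cdot)$;
\item the set $[V\le\alpha]:=\{z:V(z)\le\alpha\}$ is invariant for every $\alpha\in\R$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
In \cite{STD} the infimum defining the Hamiltonian runs over $\clco A_0(z)+N_C(z)$. Here $\clco$ denotes the closed convex hull, and $A_0(z)$ consists of the limits of $A(z_j)$ as $z_j\to z$ through interior points of $\dom A$ at which $A$ is single-valued. By maximality,
\[
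A(z)=\{a:\ \langle a-b,z-y\rangle\ge0\ \text{ whenever } b\in A(y)\}.
\]
The set on the right is closed and convex, contains $A_0(z)$, and is stable under adding elements of $N_C(z)$. Hence $\clco A_0(z)+N_C(z)\subseteq A(z)$, and the Hamiltonian hypothesis of \cite{STD} implies \eqref{H1}. Theorem~\ref{thm:main} therefore contains \cite[Theorem~3.1]{STD}. It does not require $\clco A_0$ to be bounded or $\dom A$ to have interior points.
\end{remark}

The next two results correspond to \cite[Proposition~3.2 and Theorem~3.4]{STD}. They include finiteness and boundedness hypotheses that are not stated there. Examples~\ref{ex:conv} and~\ref{ex:uniform} show that the conclusions can fail without them.

\begin{proposition}[Lyapunov pairs and convergence]\label{prop:pair}
Let $W\in\F^+(\R^n)$, put $\Z:=C\cap W^{-1}(0)$, and assume that
\begin{equation}\label{H2}
\ham(z,\zeta)\le-W(z)\quad\text{for all } z\in\dom V \text{ and } \zeta\in\partial_PV(z).
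\tag{$\mathcal H2$}
\end{equation}
Then every solution with $x_0\in\dom V$ satisfies
\begin{equation}\label{eq:pair}
V(x(T))+\int_0^TW(x(s))\,ds\le V(x_0)\qquad\text{for all }T\ge0.
\end{equation}
If this solution is bounded, then all its cluster points as $t\to+\infty$ lie in $\Z$, and so $\dist(x(t);\Z)\to0$.
\end{proposition}

\begin{theorem}[Semistability]\label{thm:ss}
Assume that \eqref{H2} holds, that $\dom V=C$, and that every point of $\Z$ is Lyapunov stable. Then there is an open set $U\supseteq\Z$ such that every solution starting in $U$ converges to a point of $\Z$. If moreover $\Z$ is compact or all solutions are bounded, then $\Z$ is $\mathbf{PAS}$, and in that case \eqref{DI} is semistable whenever $\E\subseteq\Z$.
\end{theorem}

\section{Analytical Ingredients for the Main Results}\label{sec:ingredients}

\subsection{The Monotonicity Inequality}

The only lemma needed for Theorem~\ref{thm:main} is the following standard inequality, which underlies B\'enilan's notion of integral solution.

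\begin{lemma}\label{lem:mono}
Let $f$ be $L$-Lipschitz on $K\subseteq C$, and let $x(\cdot)$ be a solution with $x([0,T])\subseteq K$. If $z\in K$ and $a\in A(z)$, then for a.e.\ $t\in[0,T]$,
\[
\langle x(t)-z,\dot x(t)\rangle\le\langle x(t)-z,f(x(t))-a\rangle\le L\|x(t)-z\|^2+\langle x(t)-z,f(z)-a\rangle .
\]
\end{lemma}

\begin{proof}
The first inequality is monotonicity, applied to $f(x(t))-\dot x(t)\in A(x(t))$ and $a\in A(z)$. The second follows from $\|f(x(t))-f(z)\|\le L\|x(t)-z\|$.
\end{proof}

\subsection{Moreau Envelopes}

For Proposition~\ref{prop:pair} we regularize $W$ in the usual way, as is done in \cite{AHT16,STD}.

\begin{lemma}\label{lem:env}
For $W\in\F^+(\R^n)$ and $k\ge1$, let $W_k(y):=\inf_{z\in\R^n}\{W(z)+k\|y-z\|^2\}$. Then $W_k$ is finite, nonnegative and continuous, and $W_k\uparrow W$ pointwise.
\end{lemma}

\begin{proof}
Since $W$ is proper and nonnegative, $0\le W_k<+\infty$. The function $W_k-k\|\cdot\|^2$ is an infimum of affine functions, so it is concave and finite, hence continuous. Clearly $W_k\le W_{k+1}\le W$. If $\gamma<W(y)$, then $W>\gamma$ on some ball $\B(y,r)$, so $W_k(y)\ge\min\{\gamma,kr^2\}=\gamma$ for large $k$.
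\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Assertion (ii) follows from (i). Time shifts of solutions are solutions, so it suffices to prove $V(x(T))\le V(x_0)$ when $T>0$ and $V(x_0)<+\infty$.

Let $R:=1+\max_{t\in[0,T]}\|x(t)\|$ and $K:=C\cap\overline\B(0,R)$. Since $K$ is compact, $f$ has a Lipschitz constant $L$ on $K$, and $V$ is bounded below on $K$. For an integer $k\ge1$, put
\[
c(t):=ke^{2L(T-t)},\qquad \Phi(t,z):=V(z)+c(t)\|x(t)-z\|^2-\frac tk .
\]
The l.s.c.\ function $\Phi$ attains its minimum over $[0,T]\times K$ at some point $(t_k,z_k)$. From $\Phi(t_k,z_k)\le\Phi(0,x_0)=V(x_0)$ and $c(t_k)\ge k$ we get
\begin{equation}\label{eq:basic}
V(z_k)+k\|x(t_k)-z_k\|^2\le V(x_0)+\frac Tk .
\end{equation}
In particular $z_k\in\dom V$ and $\|x(t_k)-z_k\|\to0$. From now on $k$ is so large that $\|z_k\|<R$.

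\textbf{Step 1: minimality in $z$ gives a subgradient.}
The inequality $\Phi(t_k,y)\ge\Phi(t_k,z_k)$ holds for every $y\in\B(0,R)$, because $V=+\infty$ outside $C$. After expanding the square, it reads
\[
V(y)\ge V(z_k)+\langle\zeta_k,y-z_k\rangle-c(t_k)\|y-z_k\|^2,
\qquad \zeta_k:=2c(t_k)\big(x(t_k)-z_k\big).
\]
Thus $\zeta_k\in\partial_PV(z_k)$.

\textbf{Step 2: minimality in $t$ gives $t_k=T$.}
By \eqref{H1} there is $a\in A(z_k)$ with $\langle\zeta_k,f(z_k)-a\rangle<1/k$. The function $\Phi(\cdot,z_k)$ is absolutely continuous. Since $\dot c=-2Lc$, Lemma~\ref{lem:mono} gives
\[
\frac{d}{dt}\Phi(t,z_k)\le 2c(t)\langle x(t)-z_k,f(z_k)-a\rangle-\frac1k
\qquad\text{for a.e. }t\in[0,T].
\]
The right-hand side is continuous in $t$ and negative at $t=t_k$. If $t_k<T$, integration yields $\Phi(t,z_k)<\Phi(t_k,z_k)$ for $t$ slightly larger than $t_k$, which contradicts minimality. Hence $t_k=T$.

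It follows that $z_k\to x(T)$. By lower semicontinuity and \eqref{eq:basic},
\[
V(x(T))\le\liminf_{k\to\infty}V(z_k)\le V(x_0).
\]
This proves the theorem. \qed

\begin{remark}
The vectors $\zeta_k$ and $a$ may be arbitrarily large. They serve only to show that $t_k=T$ for a fixed $k$, and they do not appear in \eqref{eq:basic}, the one inequality in which we pass to the limit. This is why neither horizontal normals nor bounds on $A$ are needed. The proof does not use the maximality of $A$, and it applies unchanged to a solution defined only on $[0,T]$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:pair}}

Fix $T>0$. We repeat the argument of Section~\ref{sec:mainproof} with the same $R$, $K$ and $L$, but with
\[
c(t):=ke^{(2L+1)(T-t)},\qquad
\Phi(t,z):=V(z)+c(t)\|x(t)-z\|^2+\int_0^tW_k(x(s))\,ds-\frac tk .
\]
A minimizer $(t_k,z_k)$ over $[0,T]\times K$ now satisfies
\begin{equation}\label{eq:basicW}
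V(z_k)+k\|x(t_k)-z_k\|^2+\int_0^{t_k}W_k(x(s))\,ds\le V(x_0)+\frac Tk .
\end{equation}
This implies \eqref{eq:basic}. The added integral does not depend on $z$, so Step~1 again gives $\zeta_k\in\partial_PV(z_k)$ for large $k$. By \eqref{H2} and the definition of $W_k$,
\[
\ham(z_k,\zeta_k)\le-W(z_k)\le k\|x(t_k)-z_k\|^2-W_k(x(t_k)).
\]
We can therefore choose $a\in A(z_k)$ such that the continuous function
\[
g(t):=2c(t)\langle x(t)-z_k,f(z_k)-a\rangle-k\|x(t)-z_k\|^2+W_k(x(t))-\frac1k
\]
is negative at $t_k$. Since $\dot c+2Lc=-c\le-k$ on $[0,T]$, Lemma~\ref{lem:mono} gives $\frac{d}{dt}\Phi(t,z_k)\le g(t)$ for a.e.\ $t\in[0,T]$. As in Step~2, this forces $t_k=T$, and so $z_k\to x(T)$. Letting $k\to\infty$ in \eqref{eq:basicW} gives \eqref{eq:pair}, by lower semicontinuity of $V$, Lemma~\ref{lem:env} and monotone convergence.

Now let $x(\cdot)$ be bounded. Then $V$ is bounded below along the trajectory, so \eqref{eq:pair} gives $\int_0^\infty W(x(s))\,ds<+\infty$. Suppose that $s_j\to+\infty$ and $x(s_j)\to y\in C$ with $W(y)>0$. Choose $\gamma,r>0$ such that $W\ge\gamma$ on $\B(y,3r)$, and then choose $z\in\dom A\cap\B(y,r)$ and $a\in A(z)$. By the first inequality of Lemma~\ref{lem:mono} and the boundedness of $x(\cdot)$, there is $M>0$ with $\frac{d}{dt}\|x(t)-z\|^2\le M$ for a.e.\ $t\ge0$.

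For large $j$ we have $\|x(s_j)-z\|<r$. Hence $\|x(t)-z\|^2<2r^2$, and so $x(t)\in\B(y,3r)$, for all $t\in[s_j,s_j+r^2/M]$. Thus $\int_{s_j}^\infty W(x(s))\,ds\ge\gamma r^2/M$ for all large $j$, which contradicts the convergence of the integral. \qed

\subsection{Proof of Theorem~\ref{thm:ss}}

The argument is the standard one; compare \cite{BB}. By Proposition~\ref{prop:pair}, a bounded solution has a cluster point $y\in\Z$. The solution comes arbitrarily close to $y$, and $y$ is Lyapunov stable, so the solution eventually stays in any given ball about $y$. Thus every bounded solution converges to a point of $\Z$.

By stability, each $z\in\Z$ is the center of an open ball from which all solutions are bounded. Let $U$ be the union of these balls. If $\Z$ is compact, then $U$ contains a $\delta$-neighborhood of $\Z$ for some $\delta>0$. If all solutions are bounded, any $\delta$ will do. In both cases $\Z$ is $\mathbf{PAS}$. Finally, Lyapunov stable points are equilibria, so $\E\subseteq\Z$ implies $\E=\Z$. \qed

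\section{Applications and Examples}\label{sec:examples}

We first give an application in which $\clco A_0$ may be unbounded.

\begin{example}[Subgradient flows]
Let $\varphi\in\F(\R^n)$ be convex, and take $A=\partial\varphi$, $f=0$, $V=\varphi$ and $W(z)=\dist(0;\partial\varphi(z))^2$. Then $\dom V\subseteq C$, and $W$ is l.s.c.\ because $\partial\varphi$ has a closed graph. For $\zeta\in\partial_PV(z)=\partial\varphi(z)$, the choice $a=\zeta$ gives $\ham(z,\zeta)\le-\|\zeta\|^2\le-W(z)$. So \eqref{eq:pair} recovers the classical energy inequality. This covers $\varphi(z)=-\sqrt z$ on $[0,+\infty)$, for which $A$ is unbounded near $0$ and $0\in\dom V\setminus\dom A$.
\end{example}

The remaining examples concern the hypotheses. In each of them $A_0\equiv\{0\}$ on $C$ and $f$ is smooth, so the boundedness assumptions of \cite{STD} hold.

\begin{example}[The convention $\dom V\subseteq C$]\label{ex:domain}
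Let $C=\R\times[0,+\infty)$, $A=N_C$ and $f\equiv(1,-1)$, and let $V(z)=z_1+z_2$ on all of $\R^2$. Taking $a=0$ shows that $\ham(z,\nabla V(z))\le0$ for all $z\in C$. However, for every $\alpha\in\R$ the curve $x(t)=(\alpha+t,0)$ is a solution, and $V(x(t))=\alpha+t$. Both conclusions of Theorem~\ref{thm:main} fail. Thus, here as in \cite{STD}, subgradients must be computed after setting $V=+\infty$ outside $C$.
\end{example}

\begin{example}[The hypotheses for convergence]\label{ex:conv}
Let $A=0$. On $\R$, the data $f(z)=z$, $V(z)=e^{-z^2}$ and $W(z)=2z^2e^{-z^2}$ satisfy \eqref{H2}, but the unbounded solution $e^t$ does not approach $\Z=\{0\}$.

On $\R^2$, let $f(z)=(-z_2,z_1)$ and $W(z)=\|z\|^2$, and let $V$ equal $0$ at the origin and $+\infty$ elsewhere. Then \eqref{H2} holds, all solutions are bounded, and the only point of $\Z=\E=\{0\}$ is Lyapunov stable. Yet no solution with $x_0\notin\dom V$ approaches $\Z$.
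\end{example}

\begin{example}[No uniform neighborhood of attraction]\label{ex:uniform}
On $\R^2$, let $A=0$ and
\[
f(z)=\Big(z_1\sin\frac{\pi z_1z_2}{2},\,-z_2\Big),\qquad V(z)=\tfrac12z_2^2,\qquad W(z)=z_2^2 .
\]
Then \eqref{H2} holds and $\Z=\E=\R\times\{0\}$. Fix $p\in\R$. Every solution has $x_2(t)=x_2(0)e^{-t}$. As long as $|x_1|$ stays below $|p|+1$, the bound $|\dot x_1|\le\frac\pi2x_1^2|x_2|$ gives
\[
|x_1(t)-x_1(0)|\le\tfrac\pi2(|p|+1)^2|x_2(0)| .
\]
Hence $(p,0)$ is Lyapunov stable. On the other hand, for each $s>0$ the curve $(se^t,e^{-t}/s)$ is a divergent solution that starts at distance $1/s$ from $\Z$. So the set $U$ of Theorem~\ref{thm:ss} need not contain any $\delta$-neighborhood of $\Z$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The invariance and decrease theorem for \eqref{DI} follows from one minimization in time and state, for an arbitrary maximally monotone operator on $\R^n$. Adding an integral term to the minimized function gives the inequality for Lyapunov pairs. The argument relies on the compactness of closed balls, so it does not by itself recover the Hilbert space results of \cite{KS,AHT12,AHN18}.

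\end{document}
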